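# Recovery Thresholds for Block Generalized Orthogonal Matching Pursuit with Unknown Block Positions

Claude

*Autonomous unpublished manuscript*

Block generalized orthogonal matching pursuit (BgOMP) is motivated by signals whose blocks lie at unknown positions, but its sharp restricted isometry bounds assume a known partition. We study the version that chooses $N$ windows of side $d$ per iteration, one after another, anywhere in a $D$-dimensional array, for signals supported on $K$ such windows. At a larger isometry order, the bound $1/\sqrt{K/N+1}$ remains sharp for making a correct choice in every iteration, but the worst-case number of iterations becomes $\Theta(Kd^{D-1})$. For orders above a constant multiple of $K$, we then find the threshold for exact noiseless recovery with unlimited iterations, up to a constant factor for $N\ge2$ and a logarithmic factor for $N=1$. When $D\ge2$ and $d$ grows at fixed order, it eventually equals $1/\sqrt{K+1}$ for $N=1$, and it tends to zero for $N\ge2$. Finally, if $D\ge2$, $K\ge5$, and the array side lies between $(NKd)^8$ and $e^d$, uniform recovery takes $\Theta(Kd^D)$ Gaussian measurements for $N=1$ and $\Theta(NKd^{2D-1})$ for $N\ge2$. Constants depend on $D$, and the failure results use signals of very large dynamic range.

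## 1. Introduction

BgOMP recovers a block $K$-sparse signal by selecting $N$ blocks in each iteration. For a known partition, the condition $\delta_{NK+1}<1/\sqrt{K/N+1}$ on the restricted isometry constant (RIC) gives recovery in $K$ iterations [1–4]. Xia et al. [1] conclude that a larger $N$ relaxes the requirement, and they state that recovery fails beyond the bound. The examples in [1, 2] show that the first iteration can go wrong. Later iterations may repair this: for blocks of size one, a small constant RIC of order $O(NK)$ is enough [5–7].

The opening of [1], however, concerns *unknown* block structures. It credits the algorithm to Manoj and Kannu [8], whose blocks may lie anywhere and who also use square blocks for channel estimation [9]. We ask whether the conclusions of [1] hold when the algorithm has to find the block positions too.

Two earlier analyses are closest. Huang, Zhang, and Metaxas [10] give approximation guarantees for a greedy method with overlapping blocks; their general bound grows with the logarithm of the required accuracy. Mukhopadhyay and Chakraborty [11] prove support recovery in one dimension for a two-stage method, under conditions involving the smallest and largest entries. We know of no sharp result for the sliding search itself.

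The answer depends on the dimension. In one dimension, the worst case changes only by constant factors. For images with large blocks, and without noise, two things change:

- For $N=1$, the strong converse stated in [1] becomes true. Just above $1/\sqrt{K+1}$, recovery can fail however long the algorithm runs (Theorem 2).
- Selecting several blocks becomes harmful. In the parameter range of Theorem 3, passing from $N=1$ to $N=2$ multiplies the number of Gaussian measurements needed for uniform recovery by a factor of order $d$.

## 2. Preliminaries

Let $V=\{1,\dots,n\}^D$ and $n\ge d\ge2$. A *window* is a translate of $\{0,\dots,d-1\}^D$ contained in $V$. A set is *$s$-coverable* if it lies in a union of $s$ windows. The model is
$$\mathbf y=\mathbf A\mathbf x+\mathbf v,\qquad \mathbf A\in\mathbb R^{M\times V},\qquad \|\mathbf v\|\le\varepsilon. \tag{1}$$
The signal is *block $K$-sparse*: its support $\Omega$ lies in a union $Q=Q_1\cup\dots\cup Q_K$ of unknown windows, called its *blocks*. The noiseless case means $\varepsilon=0$.

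Norms are Euclidean or spectral. The columns $\mathbf a_p$ of $\mathbf A$ need not be normalized, and $\mathbf P_S^\perp$ projects onto the orthogonal complement of the columns indexed by $S$. The RIC $\delta_s$ is the maximum of $\|\mathbf A_\Lambda^T\mathbf A_\Lambda-\mathbf I\|$ over $s$-coverable $\Lambda$. Positive constants $c,C$ depend only on $D$.

> **Algorithm 1: Sliding BgOMP.**
>
> **Initialization:** $S=S_0=\emptyset$, $\hat{\mathbf x}^0=0$, $\mathbf r^0=\mathbf y$, $t=0$. While $\|\mathbf r^t\|>\varepsilon$:
>
> **Step 1:** Increase $t$ by one and put $\mathbf g=\mathbf A^T\mathbf r^{t-1}$.
>
> **Step 2:** Repeat $N$ times: choose a window $W$ of largest *score* $\|\mathbf g_{W\setminus S}\|$, preferring larger $|W\setminus S|$ in a tie, and add it to $S$.
>
> **Step 3:** Put $S_t=S$, $\hat{\mathbf x}^t=\mathbf A_{S_t}^\dagger\mathbf y$ (extended by zeros), and $\mathbf r^t=\mathbf y-\mathbf A\hat{\mathbf x}^t$.
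>
> **Output:** the last $\hat{\mathbf x}^t$.

Remaining ties are arbitrary. As in [10], only unselected entries are scored; otherwise the $N$ choices could all be shifts around one large entry. If the windows are restricted to a partition, this is the algorithm of [1].

The set $W\setminus S$ is the *new part* of a chosen window. The choice is a *hit* if its new part meets $Q$, and an iteration without a hit is *idle*. We use three elementary facts.

**(F1)** If $w$ of the choices so far were not hits, then $Q\cup S$ is $(3^DK+w)$-coverable. Indeed, all windows meeting $Q_i$ lie in a box of side at most $3d-2$.

**(F2)** If $X,Y$ are disjoint and $u$-coverable, where $u=\lfloor s/2\rfloor$, then $\|\mathbf A_X^T\mathbf A_Y\|\le\delta_s$. Splitting a set into $\alpha$ such parts gives $\delta_{\alpha u}\le\alpha\delta_s$ (compare [12]).

**(F3)** The algorithm stops, at the latest when $S=V$. In the noiseless case it returns $\mathbf x$ if $\mathbf A_{Q\cup S}$ is injective for the final $S$.

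Throughout, we write
$$\gamma=3(2d-1)^{D-1},\qquad \rho=\frac{s}{Kd^{D-1}}.$$

## 3. Analysis of Sliding BgOMP

A window may catch only a corner of a block, so the first task is to count the hits that one block can take.

**Lemma 1.** *In any run, at most $\gamma$ new parts meet a given block $Q_i$. Once $\gamma$ have done so, $Q_i\subset S$.*

For the next lemma, group iterations by the size of the residual, in the spirit of the dyadic argument in [5]. Iteration $t$ belongs to *epoch* $j\in\mathbb Z$ if $2^{-j-1}<\|\mathbf r^{t-1}\|\le2^{-j}$. Let $\sigma_t$ be the score of its first choice.

**Lemma 2.** *In the noiseless case, suppose that iterations $1,\dots,T$ are executed and that $\|\mathbf A_\Lambda^T\mathbf A_\Lambda-\mathbf I\|\le1/2$ for $\Lambda=Q\cup S_T$. There are numbers $k_j\in[0,K]$ with $\sum_jk_j\le6\gamma K$ such that, for $t\le T$ in epoch $j$,*
$$\frac{4^{-j}}{32k_j}\le\sigma_t^2\le\frac32\left(\|\mathbf r^{t-1}\|^2-\|\mathbf r^t\|^2\right). \tag{2}$$
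*Thus epoch $j$ contains at most $48k_j$ of these iterations, and $T\le288\gamma K$.*

**Lemma 3.** *Let $0<\delta<1$. For sufficiently large $n$ and suitable $M$, each of the following occurs for some noiseless instance.*

1. *All RICs are at most $\delta$, and at least $Kd^{D-1}/D$ iterations are used. If $D=1$ and $d\ge3$, this can be raised to $3K$.*
2. *Provided $\delta>1/\sqrt{K/N+1}$: all RICs are at most $\delta$, and the first iteration is idle.*
3. *Provided $N\ge2$ and $\delta>2D\rho/N$: $\delta_s\le\delta$, and the output is not $\mathbf x$.*
4. *Provided $N=1$ and $\delta>\max\{(K+1)^{-1/2},(2D\rho)^{1/3}\}$: $\delta_s\le\delta$, and the output is not $\mathbf x$.*

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

**Theorem 1.** *Let $s_0=3^DK+(N-1)\gamma K+1$, and suppose that*
$$\delta:=\delta_{s_0}<\frac1{\sqrt{K/N+1}},\qquad x_{\min}:=\min_{p\in\Omega}|x_p|>\frac{2\varepsilon}{1-\sqrt{K/N+1}\,\delta}. \tag{3}$$
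*Then no iteration is idle, and the algorithm stops within $\gamma K$ iterations with $\Omega\subset S$. In the noiseless case it returns $\mathbf x$.*

By Lemma 3, the constant in (3) cannot be increased if idle iterations are to be excluded. The iteration count is optimal up to a factor depending on $D$, and it is exact for $D=1$, $d\ge3$.

*Proof.* Suppose that $t$ is the first idle iteration. Since $\|\mathbf r^{t-1}\|>\varepsilon$, the set $R=\Omega\setminus S_{t-1}$ is nonempty. Lemma 1 therefore gives $t-1\le\gamma K-1$. At most $(N-1)(t-1)+N$ choices were not hits, so $\Lambda=Q\cup S_t$ is $s_0$-coverable by (F1).

Put $U=S_t\setminus S_{t-1}$, and let $k\le\min\{K,|R|\}$ be the least number of blocks covering $R$. The scores of the blocks do not change during an idle iteration. Each of the $N$ new parts thus has squared score at least $\|\mathbf g_R\|^2/k$, so
$$\|\mathbf g_R\|\le\sqrt{k/N}\,\|\mathbf g_U\|. \tag{4}$$

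Write $\mathbf P^\perp_{S_{t-1}}\mathbf A\mathbf x=\mathbf A\mathbf e$, where $\mathbf e$ is supported on $S_{t-1}\cup R$ and $\mathbf e_R=\mathbf x_R$. The vector $\bar{\mathbf g}=\mathbf A^T\mathbf A\mathbf e$ vanishes on $S_{t-1}$, and $\|(\bar{\mathbf g}-\mathbf e)_\Lambda\|\le\delta\|\mathbf e\|$. Cancelling the contribution of $S_{t-1}$ gives
$$\|\bar{\mathbf g}_R-\mathbf x_R\|^2+\|\bar{\mathbf g}_U\|^2\le\delta^2\|\mathbf x_R\|^2 .$$
Also $\|(\mathbf g-\bar{\mathbf g})_\Lambda\|\le\sqrt2\,\varepsilon$. By (4) and the Cauchy–Schwarz inequality,
$$\|\mathbf x_R\|\le\|\mathbf x_R-\mathbf g_R\|+\sqrt{k/N}\,\|\mathbf g_U\|\le\sqrt{k/N+1}\left(\delta\|\mathbf x_R\|+\sqrt2\,\varepsilon\right).$$
Since $\|\mathbf x_R\|\ge\sqrt k\,x_{\min}$ and $k/N+1\le2k$, this contradicts (3).

Hence every iteration has a hit. There are at most $\gamma K$ iterations, and the final $Q\cup S$ is $s_0$-coverable. If $\Omega\not\subset S$, the final residual would have norm at least $\sqrt{1-\delta}\,x_{\min}-\varepsilon>\varepsilon$, which is impossible. The last assertion follows from (F3). $\square$

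We now allow idle iterations. Let $\delta^*(s)$ be the supremum of those $\delta\in[0,1]$ for which $\delta_s<\delta$ guarantees noiseless recovery of every block $K$-sparse signal, for all $n$ and $M$. No limit is placed on the number of iterations.

**Theorem 2.** *Let $s\ge(100+3^D)K$. For $N\ge2$,*
$$c\min\left\{1,\frac\rho N\right\}\le\delta^*(s)\le\frac{2D\rho}N. \tag{5}$$
*For $N=1$,*
$$\max\left\{\frac1{\sqrt{K+1}},\ c\min\left\{1,\frac{\rho}{\ln^2(2K)}\right\}^{1/3}\right\}\le\delta^*(s)\le\max\left\{\frac1{\sqrt{K+1}},\ (2D\rho)^{1/3}\right\}. \tag{6}$$
*In particular, if $N=1$ and $d^{D-1}\ge2Ds(K+1)^{3/2}/K$, then $\delta^*(s)=1/\sqrt{K+1}$.*

*Proof.* The upper bounds are Lemma 3, and the first lower bound in (6) is Theorem 1. Put $u=\lfloor s/2\rfloor\ge50K$. Two lower bounds remain.

*Step 1: the lower bound in (5).* For every $N$,
$$\delta_{290N\gamma K}\le1/2\quad\text{implies noiseless recovery.} \tag{7}$$
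Indeed, if the run reached $T=288\gamma K+1$, then $Q\cup S_T$ would be $290N\gamma K$-coverable, contradicting Lemma 2. So it stops earlier, and (F3) applies. By (F2), the hypothesis of (7) holds when $\delta_s\le1/(2\lceil290N\gamma K/u\rceil)$, which proves (5).

*Step 2: the cube root in (6).* Let $N=1$ and $\delta_s\le\delta$, where $0<\delta\le3^{-D}/2$. Put
$$\alpha=\lfloor1/(2\delta)\rfloor,\qquad w=\alpha u-3^DK\ge\frac{s}{24\delta}.$$
Then $\delta_{\alpha u}\le1/2$. If there are fewer than $w$ idle iterations, (F1) and (F3) give recovery. Otherwise let $T$ be the $w$-th idle iteration, so that Lemma 2 applies.

Let $\mu\le T$, and let $X,Y$ be disjoint $u$-coverable sets outside $S_\mu$. Splitting $S_\mu$ into $\alpha$ parts gives $\|\mathbf A_{S_\mu}^T\mathbf A_X\|^2\le\alpha\delta^2$, and likewise for $Y$. Since $\|(\mathbf A_{S_\mu}^T\mathbf A_{S_\mu})^{-1}\|\le2$,
$$\|\mathbf A_Y^T\mathbf P_{S_\mu}^\perp\mathbf A_X\|\le\delta+2\alpha\delta^2\le2\delta. \tag{8}$$

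Let epoch $j$ consist of iterations $a+1,\dots,b$, so that $b-a\le48K$. Let $Y$ be the union of the new parts of its $w_j$ idle iterations. We have $\mathbf r^a=\mathbf P^\perp_{S_a}\mathbf A_X\mathbf x_X$ with $X=Q\setminus S_a$. For $a\le\mu<\nu\le b$, we have $\mathbf r^\mu-\mathbf r^\nu=\mathbf P^\perp_{S_\mu}\mathbf A_X(\hat{\mathbf x}^\nu-\hat{\mathbf x}^\mu)_X$ with $X=S_\nu\setminus S_\mu$. In each case, the coefficient vector has norm at most $\sqrt2$ times that of the left side. So (8) gives
$$\|\mathbf A_Y^T\mathbf r^a\|^2\le8\delta^2\|\mathbf r^a\|^2,\qquad \|\mathbf A_{Y\setminus S_\nu}^T(\mathbf r^\mu-\mathbf r^\nu)\|^2\le8\delta^2\left(\|\mathbf r^\mu\|^2-\|\mathbf r^\nu\|^2\right). \tag{9}$$

We apply the Rademacher–Menshov decomposition, with $\lambda=\lceil\log_2(48K)\rceil$. The binary expansion of $t-1-a$ writes $\mathbf r^a-\mathbf r^{t-1}$ as a sum of increments $\mathbf r^\mu-\mathbf r^\nu$ over dyadic intervals starting from $a$, at most one for each of $\lambda$ lengths. Each has $\nu\le t-1$, so the new part of an idle iteration $t$ lies in $Y\setminus S_\nu$. The new parts are disjoint, and the right sides of (9) telescope for each length. By Cauchy–Schwarz,
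$$\sum_{t\text{ idle in epoch }j}\sigma_t^2\le8(\lambda+1)^2\delta^24^{-j}.$$
Now (2) gives $w_j\le256(\lambda+1)^2\delta^2k_j$. Summing over $j$ yields
$$s/(24\delta)\le w\le C\delta^2\gamma K\ln^2(2K).$$
This is impossible if $\delta^3\le c\rho/\ln^2(2K)$ with $c$ small. $\square$

The matrices in Lemma 3 are constructed for the purpose. The next theorem shows that, for Gaussian matrices, the loss persists when $N\ge2$ and disappears when $N=1$.

**Theorem 3.** *Let $\mathbf A$ have independent $\mathcal N(0,1/M)$ entries, and let $\varepsilon=0$.*

*(a) If $N=1$ and $M\ge CK(d^D+d^{D-1}\ln K+\ln n)$, then with probability at least $1-2e^{-cM}$ every block $K$-sparse signal is recovered.*

*(b) The same holds for any $N$ if $M\ge CNKd^{D-1}(d^D+\ln n)$.*

*(c) Let $N\ge2$, $D\ge2$, $K\ge5$, and $(NKd)^8\le n\le e^d$. If $M\le cNKd^{2D-1}$, there is a deterministic block $K$-sparse signal that is recovered with probability at most $C/d$.*

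The proof is in Appendix C. A dimension count shows that $Kd^D$ measurements are always necessary when $V$ contains $K$ disjoint windows. So the bounds match for $D$, $K$, and $n$ as in (c).

Table 1 compares the cases. The last two entries of its known-partition column follow from the proof of (7), since each block is then hit only once.

**Table 1.** Worst-case behavior for $D\ge2$.

| | Known partition | Sliding, $N=1$ | Sliding, $N\ge2$ |
|---|---|---|---|
| Iterations below the bound $1/\sqrt{K/N+1}$ | $K$ | $\Theta(Kd^{D-1})$ | $\Theta(Kd^{D-1})$ |
| Threshold for fixed $s\ge CNK$ and large $d$ | $\ge c$ | $1/\sqrt{K+1}$ | $\Theta(\rho/N)$ |
| Gaussian measurements ($K,n$ as in Theorem 3(c)) | $O(NKd^D)$ | $\Theta(Kd^D)$ | $\Theta(NKd^{2D-1})$ |

## 4. Conclusion

With unknown positions, a block can be uncovered in about $d^{D-1}$ stages, and each stage can bring in false windows. This makes $1/\sqrt{K+1}$ an exact recovery threshold for $N=1$, $D\ge2$, and large $d$, and it reverses the benefit of multiple selection.

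The failures concern exact recovery of rapidly decaying signals. They are also specific to the sliding search, since a fixed grid treats the same signal as block $2^DK$-sparse. We have not determined whether the logarithm in (6) is needed.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $Q_i=I\times F_0$, where $I$ is an interval in the first coordinate. A window $J\times F$ meeting $Q_i$ has one of at most $(2d-1)^{D-1}$ cross-sections $F$. Fix $F$, and call the window *left* if $\min J\le\min I$ and *right* otherwise.

Among the first three windows with cross-section $F$ whose new parts meet $Q_i$, two have the same type. Let them be $J\times F$ and, later, $J'\times F$. The sets $J\cap I$ and $J'\cap I$ contain a common endpoint of $I$, and $J'\cap I\not\subset J$. Hence $J'\subset J\cup I$.

When $J'\times F$ is chosen, its new part is therefore contained in that of the window $I\times F$. The selection and tie rules force the two new parts to be equal. After this choice $I\times F\subset S$, and no further window with cross-section $F$ can bring a new point of $Q_i$.

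So each $F$ contributes at most three. If the total is $\gamma$, then $F_0$ contributes three, and $Q_i\subset S$. $\square$

*Proof of Lemma 2.* Since $\mathbf r^{t-1}=\mathbf A(\mathbf x-\hat{\mathbf x}^{t-1})$,
$$\|\mathbf x_{Q\setminus S_{t-1}}\|\le\sqrt2\,\|\mathbf r^{t-1}\|. \tag{A.1}$$

Partition $Q$ into *pieces*, each contained in a window. Every hit supplies the intersection of its new part with $Q$, assigned to that iteration. The remainder $Q\setminus S_T$ supplies at most $K$ pieces, assigned to iteration $T$. By Lemma 1, there are at most $(\gamma+1)K$ pieces. Let $h_l$ be the number assigned to epoch $l$, and let $X_l$ be their union. Applying (A.1) at the start of that epoch gives
$$\|\mathbf x_{X_l}\|\le\sqrt2\,2^{-l}. \tag{A.2}$$

Let $t$ be in epoch $j$. The vector $\mathbf g$ vanishes on $S_{t-1}$ and has norm at most $\sigma_t$ on each remaining piece. Therefore
$$4^{-j-1}<\|\mathbf r^{t-1}\|^2=\langle\mathbf g,\mathbf x\rangle\le\sqrt2\,\sigma_t\sum_{l\ge j}2^{-l}\sqrt{h_l}.$$
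Partitioning by the $K$ blocks instead gives the upper bound $\sqrt{2K}\,\sigma_t2^{-j}$. This proves the first inequality in (2), with
$$k_j=\min\Big\{K,\Big(\sum_{l\ge j}2^{j-l}\sqrt{h_l}\Big)^2\Big\}.$$
Young's convolution inequality gives $\sum_jk_j\le4\sum_lh_l\le6\gamma K$.

If $E$ is the first new part in iteration $t$, then $\sigma_t=\|\mathbf A_E^T(\mathbf r^{t-1}-\mathbf r^t)\|$. This gives the second inequality in (2). Finally, the decrements of $\|\mathbf r\|^2$ over epoch $j$ sum to at most $4^{-j}$, which bounds its length by $48k_j$. $\square$

### B. Proof of Lemma 3

*Step 1: ladders.* A *ladder* in a block is a sequence of windows $W_1,\dots,W_L$ with two properties:

- The *cell* $E_i=W_i\setminus\bigcup_{l<i}W_l$ contains a designated point $p_i$ of the block, called its *leader*.
- Every window containing $E_i$ lies in $\bigcup_{l\le i}W_l$.

Use coordinates in which the block is $\{0,\dots,d-1\}^D$, with top corner $z$. Let $p_1,\dots,p_L$ be a largest set of its points with equal coordinate sums, chosen to avoid $z$. Then
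$$d^{D-1}/D\le L\le d^{D-1}.$$
Let $W_i$ be the unique window containing $p_i$ and $q_i=p_i-(d-1,\dots,d-1)$. No two of the $p_i$ are comparable coordinatewise, so $p_i,q_i\notin W_l$ for $l\ne i$. This is therefore a ladder, and it misses $z$. We call it *standard*.

For $D=1$ and $d\ge3$, there is also a ladder of length three: $[1-d,0]$, $[d-1,2d-2]$, $[0,d-1]$, with leaders $0$, $d-1$, $1$.

*Step 2: the instance.* Place $K$ blocks with their ladders, and $m$ further windows called *decoys*, so that no window meets two of these $K+m$ clusters. Each decoy is a cell with an arbitrary leader. Group the cells into *stages* $1,\dots,H$, respecting the order of each ladder and using at most one cell per cluster in each stage.

Give the leaders linearly independent vectors $\mathbf b_p$, orthogonal between different stages. Give all other points $q\in V$ unit vectors $\mathbf f_q$, orthogonal to every $\mathbf b_p$. For small $\eta>0$, define
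$$\mathbf a_p=\mathbf b_p,\qquad \mathbf a_q=\mathbf f_q+\eta\,\mathbf b_p\quad\text{if $q$ is another point of the cell led by $p$},$$
and $\mathbf a_q=\mathbf f_q$ outside the cells. Let $\mathbf x$ equal $\theta^l$ at the ladder leaders of stage $l$ and zero elsewhere, where $\theta>0$ is small.

In the *plain* version, the $\mathbf f_q$ are orthonormal. In the *trap* version, the ladders are standard, and we single out the corner $z$ of $Q_1$ and one non-leader in each decoy. Their $m+1$ vectors $\mathbf f_q$ form a regular simplex centered at zero, orthogonal to the remaining orthonormal ones. We also set $x_z=\theta^{H+1}$.

As $\eta\to0$, the Gram matrix becomes block diagonal. Its blocks are the stage Gram matrices, an identity, and possibly the Gram matrix of the simplex. An $s$-coverable set contains at most $s$ simplex points, and their Gram matrix is $(1+1/m)\mathbf I-\mathbf J/m$, where $\mathbf J$ denotes an all-ones matrix. So the simplex block deviates from the identity by at most $s/m$ on such a set.

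In the trap version, suppose the algorithm selects exactly the cells. The residual then vanishes, because $\mathbf f_z$ is minus the sum of the other vertices. But $z\notin S$, so the output is not $\mathbf x$.

*Step 3: the run.* Suppose that $S$ consists of all cells of stages below $l$ and some cells of stage $l$. The selected columns span the same space as the corresponding $\mathbf b_p$ and $\mathbf f_q$. Hence the residual is $\theta^l\tilde{\mathbf r}+O(\theta^{l+1})$, where $\tilde{\mathbf r}$ is the sum of the ladder vectors $\mathbf b_p$ of stage $l$, projected off the selected $\mathbf b_p$.

The vector $\mathbf A^T\tilde{\mathbf r}$ is supported on the unselected cells of stage $l$. On such a cell, it equals $\langle\mathbf b_p,\tilde{\mathbf r}\rangle$ at the leader and $\eta$ times this value elsewhere. A window meets at most one of these cells.

Choose $\eta$ small and then $\theta$ small; only finitely many situations have to be considered. As long as an unselected cell has $\langle\mathbf b_p,\tilde{\mathbf r}\rangle\ne0$, the next window then contains an entire cell maximizing $|\langle\mathbf b_p,\tilde{\mathbf r}\rangle|$. By the ladder property, its new part is exactly that cell.

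*Step 4: parts 1 and 3.* Let each stage contain one ladder cell, with a unit vector $\mathbf b$, and $N-1$ decoys, with vectors $\mathbf b'_i+\eta\mathbf b$. Here $\mathbf b,\mathbf b'_1,\dots,\mathbf b'_{N-1}$ are orthonormal. All $N$ correlations are nonzero, so each iteration selects exactly one stage.

The plain version takes $KL$ iterations, and its Gram matrix tends to $\mathbf I$. This proves part 1. For $N\ge2$, the trap version has $m=(N-1)KL$ and $s/m\le2D\rho/N$. This proves part 3.

*Step 5: parts 2 and 4.* The hypotheses on $\delta$ are strict, so it suffices to obtain RICs at most $\delta+o(1)$ as $\eta\to0$. Let stage $l$ contain the $l$-th cell of every ladder and $w$ decoys, where $1\le w<K\delta^2/(1-\delta^2)$. Give it the Gram matrix
$$\begin{pmatrix}(1-\delta^2)\mathbf I_K&\tau\mathbf J\\ \tau\mathbf J^T&(1+\delta^2)\mathbf I_w\end{pmatrix},\qquad \tau=\frac{\delta\sqrt{1-\delta^2}}{\sqrt{Kw}}.$$
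This extends the matrix in [1, (23)]. Its eigenvalues lie in $\{1\pm\delta,1\pm\delta^2\}$.

After $i<w$ decoys of the stage have been projected out, each remaining decoy has correlation $K\tau>1-\delta^2$. Each ladder leader has correlation
$$1-\delta^2-\frac{iK\tau^2}{1+\delta^2}\in(0,1-\delta^2].$$
So the decoys are chosen first. Taking $w=N$ in the plain version proves part 2.

For $N=1$, take the largest admissible $w$, which satisfies $w\ge K\delta^2/2$. After its decoys, each stage selects all its ladder cells, because $\tilde{\mathbf r}\ne0$ while one of them remains. The trap version has $m=Lw$ and $s/m\le2D\rho/\delta^2<\delta$. This proves part 4. $\square$

### C. Proof of Theorem 3

We use standard facts [13, 14] about an $a\times b$ matrix $\mathbf G$ of independent standard normal entries:

- $\mathbb E\|\mathbf G\|^2\le3(a+b)$.
- A $1$-Lipschitz function of the entries exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2}$.
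- For $a\ge b$, all singular values lie within $\sqrt b+\tau$ of $\sqrt a$, except with probability $2e^{-\tau^2/2}$.
- For $a\ge b$, the entries above the diagonal in the triangular factor of its QR decomposition are independent standard normal variables.

A union bound over at most $n^{Ds}$ sets gives $\delta_s\le1/2$ with probability at least $1-e^{-cM}$ when $M\ge Cs(d^D+\ln n)$. Together with (7), this proves (b).

*Proof of (a).* We may assume $\delta_{(3^D+1)K}\le1/2$. By (F1) and (F3), it suffices to exclude a run with $K$ idle iterations. Suppose there is one, and let $T\le(\gamma+1)K$ be its $K$-th idle iteration.

The *record* of the run consists of the blocks, the first $T$ chosen windows, and the division of $\{1,\dots,T\}$ into nonempty epochs. Each of the at most $\gamma K$ hits is one of at most $K(2d)^D$ windows. So the number of possible records is at most
$$n^{2DK}\big(K(2d)^D\big)^{\gamma K}4^{(\gamma+1)K+1}\le\exp\big(CK(d^D+d^{D-1}\ln K+\ln n)\big). \tag{C.1}$$

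Given a record, order $\Lambda=Q\cup S_T$ by time of selection, with $Q\setminus S_T$ last. Let $\mathbf R$ be the triangular QR factor of $\mathbf A_\Lambda$. If $E_t$ is the new part in iteration $t$, then
$$\|\mathbf r^{t-1}\|^2-\|\mathbf r^t\|^2=\|(\mathbf R\mathbf x_\Lambda)_{E_t}\|^2.$$

Number the nonempty epochs consecutively. Their upper bounds $\beta_j$ on the residual norm satisfy $\beta_l\le2^{j-l}\beta_j$ for $l\ge j$. Let $I_j$ be the union of the $w_j$ idle new parts in epoch $j$, and let $X_l$ be as in Appendix A. Let $\boldsymbol\Gamma_{jl}$ be the submatrix of $\sqrt M\,\mathbf R$ with rows $I_j$ and columns $X_l$; it vanishes for $l<j$. By (2), (A.2), and Cauchy–Schwarz,
$$\frac{w_j\beta_j^2}{48K}\le\|(\mathbf R\mathbf x_\Lambda)_{I_j}\|^2\le\frac2M\Big(\sum_{l\ge j}\beta_l\|\boldsymbol\Gamma_{jl}\|\Big)^2\le\frac{4\beta_j^2}M\sum_{l\ge j}2^{j-l}\|\boldsymbol\Gamma_{jl}\|^2 .$$
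Since $\sum_jw_j=K$, it follows that
$$\Phi^2:=\sum_{j\le l}2^{j-l}\|\boldsymbol\Gamma_{jl}\|^2\ge\frac M{192}. \tag{C.2}$$

Now fix a record, whether or not a run realizes it. Then $\Phi$ depends only on $\mathbf A$. Because $I_j\cap Q=\emptyset$, no diagonal entry of $\mathbf R$ occurs in $\Phi$. The entries of the $\boldsymbol\Gamma_{jl}$ are thus independent standard normal variables or fixed zeros, and $\Phi$ is $1$-Lipschitz in them.

By Jensen's inequality, the zeros cannot increase the expected squared norms. Hence
$$\mathbb E\Phi^2\le3\sum_{j\le l}2^{j-l}(|I_j|+|X_l|)\le12Kd^D.$$
For $M\ge CKd^D$, the event (C.2) therefore has probability at most $e^{-M/1536}$. A union bound using (C.1) completes the proof. $\square$

*Proof of (c).* Rescale the entries to have variance one, and put $\Delta=d^D$. We may assume that $d$ is large in terms of $D$.

*Step 1: the signal.* Place $\lfloor(K-3)/2\rfloor\ge K/6$ standard ladders and three further windows far apart. Let $Z_0$ be the union of these three windows. List all ladder windows as $W_1,\dots,W_H$, with corners $p_t,q_t$, so that
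$$Kd^{D-1}/(6D)\le H\le Kd^{D-1}.$$
Let $\mathbf x$ equal $\theta^t$ at $p_t$ and $q_t$, equal $\theta^{H+1}$ on $Z_0$, and vanish elsewhere. The corners of one ladder lie in two windows, so $\mathbf x$ is block $K$-sparse. Put $Z=Z_0\cup W_1\cup\dots\cup W_H$.

Consider an auxiliary run whose iteration $t$ uses, in place of $\mathbf r^{t-1}$, the unit vector $\mathbf u$ along $\mathbf P^\perp_{S_{t-1}}(\mathbf a_{p_t}+\mathbf a_{q_t})$. Call this iteration *good* if it chooses $W_t$ first, and each of its other $N-1$ windows avoids $Z$ and adds at least $c_0\Delta$ points. Here $c_0$ is a small absolute constant. We carry out iteration $t$ as long as $t\le H$, all earlier iterations were good, and $M-|S_{t-1}|\ge3\Delta$. In particular, $p_t,q_t\notin S_{t-1}$.

*Step 2: conditioning.* We use the conditioning technique familiar from [15]. Condition on the earlier choices and on the projections of all columns onto the span of $\mathbf A_{S_{t-1}}$. The vectors $\mathbf P^\perp_{S_{t-1}}\mathbf a_p$, $p\notin S_{t-1}$, are then independent standard Gaussian vectors in the orthogonal complement.

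This follows by induction. The choices in iteration $t$ depend only on the two projected corner columns and the numbers $\xi_p=\langle\mathbf a_p,\mathbf u\rangle$. After a good iteration, those columns and $\mathbf u$ lie in the selected span.

Thus the $\xi_p$ outside $S_{t-1}\cup\{p_t,q_t\}$ are independent standard normal variables. Let $\boldsymbol\xi'$ be this part of $\boldsymbol\xi$, extended by zeros. The two corner values are $(\chi\pm\zeta)/\sqrt2$, where $\chi^2$ is chi-squared with $M-|S_{t-1}|\ge3\Delta$ degrees of freedom and $\zeta$ is standard normal.

*Step 3: iterations are good.* Except with conditional probability $Cn^De^{-c\Delta}$, the following hold:

- $\xi_{p_t}^2,\xi_{q_t}^2\ge1.35\Delta$.
- $\|\boldsymbol\xi'_W\|^2\le1.3\Delta$ for every window $W$.
- Every subset $E$ of a window with $|E|\le c_0\Delta$ has $\|\boldsymbol\xi'_E\|^2<\Delta/2$.

The first two are chi-squared tail bounds. For the third, the exceptional probability is at most $n^D(e/c_0)^{c_0\Delta}2^{c_0\Delta/2}e^{-\Delta/8}$. The first two properties force the first choice to contain both corners, so it is $W_t$.

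Choose $\tau$ with $\Pr(\chi^2_\Delta>\tau)=n^{-D/2}$; then $\tau\ge\Delta/2$. The set $B=Z\cup S_{t-1}$ is $(NH+3)$-coverable, so at most $CNH\Delta$ windows meet it. All of them have $\|\boldsymbol\xi'_W\|^2\le\tau$, except with probability $CNH\Delta n^{-D/2}$.

At least $cn^D/\Delta$ windows of a fixed disjoint grid avoid $B$. By Chebyshev's inequality, at least $2^DN$ of them have $\|\boldsymbol\xi'_W\|^2>\tau$, except with probability $C\Delta n^{-D/2}$. A chosen window meets at most $2^D$ grid windows. So each of the remaining $N-1$ choices has squared score above $\tau$. It therefore avoids $B$ and, by the third property, adds at least $c_0\Delta$ points.

Since $D\ge2$ and $(NKd)^8\le n\le e^d$, the probability that some iteration is not good is at most
$$CH\left(NH\Delta n^{-D/2}+n^De^{-c\Delta}\right)\le C/d.$$

*Step 4: failure.* If $c$ in the theorem is small, $H$ good iterations would select at least $c_0(N-1)H\Delta\ge M$ points. So, with probability at least $1-C/d$, the auxiliary run reaches a set $S^*$, possibly empty, that avoids $Z_0$ and has $|S^*|>M-3\Delta$. Thus $|S^*\cup\Omega|>M$.

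Almost surely, the maximizing new parts in the auxiliary run are unique. If the true run has reached the same $S_{t-1}$, then $\theta^{-t}\mathbf r^{t-1}\to\mathbf P^\perp_{S_{t-1}}(\mathbf a_{p_t}+\mathbf a_{q_t})$ as $\theta\to0$. The true run therefore also reaches $S^*$ for all sufficiently small $\theta$. Fix a deterministic $\theta$ for which this costs at most $1/d$ in probability.

To return $\mathbf x$, the run must now end with $S\supset S^*\cup\Omega$, so $|S|>M$. The vector $\mathbf x_S$ must also lie in the row space of $\mathbf A_S$. For each of the finitely many such $S$, this has probability zero. $\square$
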